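\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\begin{document}

\title{Sharp Regret Bounds for Posterior Sampling\\ in Episodic Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider posterior sampling in an unknown zero-sum Markov game with $S$ states, $A$ and $B$ actions, and $K$ episodes of length $H$. Yueh, Zhao, Nayyar and Jain bounded its expected regret by $\tO(HS\sqrt{ABHK})$, both in self-play and against an arbitrary learning opponent. We improve both results, for the same algorithm and every prior. (i) In self-play the regret is $\tO(H\sqrt{SABK}+H^{5/4}S^{3/4}(AB)^{1/4}\sqrt K)$. (ii) Against an arbitrary opponent it is $\tO(H\sqrt{SAK\min\{SB,SH+B,SH^2\}})$, which equals $\tO(HS\sqrt{A\min\{B,H\}K})$ when $B\le SH$. These bounds hold up to an additive term that is polynomial in $S,A,B,H$ and polylogarithmic in $K$. We also construct games in which a fixed opponent policy forces regret $\Omega(HS\sqrt{A\min\{B,H\}K})$. This determines the leading-order worst-case regret of the algorithm, up to logarithms, when $A\ge2$, $2\le B\le SH$ and $4\log_2S\le H\le S/4$. In particular, the $\sqrt S$ rate of posterior sampling in MDPs does not extend to games, and self-play has a strictly smaller exponent of $S$ than play against the worst opponent.
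\end{abstract}

\begin{IEEEkeywords}
Reinforcement Learning, Game Theory, Posterior Sampling
\end{IEEEkeywords}

\section{Introduction}
Zero-sum Markov games \cite{shapley} are the standard model of sequential decisions made against an adversary. When the dynamics and rewards are unknown, one of the simplest ways to learn such a game is posterior (or Thompson \cite{thompson}) sampling. Before each episode, the player draws one game from its posterior and follows an equilibrium policy of that game.

Yueh, Zhao, Nayyar and Jain \cite{yueh} analyzed this algorithm under general priors. They measured regret against the value of the true game and proved an expected regret bound of
\begin{equation}\label{eq:old}
37HS\sqrt{ABHK\log(SABHK)}.
\end{equation}
Their bound covers two cases: a) both players sample independently, and b) one player samples while the other runs any learning algorithm.

In this paper, we improve \eqref{eq:old} in both cases without changing the algorithm or the assumptions. For every $K$ we remove a factor $\sqrt H$, up to logarithms. For $K$ beyond a polynomial threshold we obtain the rates
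\[
\text{a)}\ \ H\sqrt{SK}\,\big(\sqrt{AB}+(SABH)^{1/4}\big),\qquad\quad
\text{b)}\ \ H\sqrt{SAK\min\{SB,\ SH+B,\ SH^2\}} .
\]
When $B\le SH$, rate b) replaces the product $BH$ in \eqref{eq:old} by $\min\{B,H\}$, and we prove a matching lower bound for the algorithm.

The upper bounds rest on three observations. First, the true game can be replaced by its posterior mean at a cost that is polylogarithmic in $K$. Second, the remaining error is controlled by the information needed to describe the equilibrium value function. This function changes by at most one per step, so $\mathcal O(SH/\alpha)$ bits describe it to accuracy $\alpha\ge 1$. Third, in self-play the two sampled value functions nearly agree at the visited states. Each error can then be charged to either sample, and a suitable choice reduces $S$ to $S^{3/4}$.

\emph{Related Literature:}
For a single agent, the analysis of \cite{osband13} gives regret $\tO(HS\sqrt{AHK})$, and \cite{yueh} adapts it to games. Variance-based confidence sets improved this type of bound for shortest path problems \cite{ssp}. Recently, Goo and Hong \cite{goo} proved the minimax leading term $\tO(\sqrt{SAH^3K})$ for time-inhomogeneous MDPs under arbitrary priors. Their proof shows that the sampled and true value functions are close along the trajectory, using the fact that Bellman gaps in an MDP have one sign. This property is lost in games, and Theorem~\ref{thm:lower} shows that the $\sqrt S$ rate is lost with it.

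In games, posterior sampling has been studied for average rewards \cite{jahromi} and for centralized self-play in matrix games \cite{abe}. Information-directed alternatives appear in \cite{zhang}. O'Donoghue, Lattimore and Osband \cite{odonoghue} showed that an opponent who withholds information can cause linear regret on a fixed matrix game. Our lower bound also uses withheld information, but it holds on average over the prior, where \eqref{eq:old} rules out linear regret.

Other algorithms for arbitrary opponents are given in \cite{xie,tian,liu26}. The most recent, by Liu, Luo, Ratliff and Zhang \cite{liu26}, counts the states of different steps separately, and its regret in our notation is $\tO(H^{5/2}S\sqrt{AK})$. Rate b) is smaller by a factor of order at least $\sqrt H$ for all $B$, and at least $H$ for $B\le SH$. Their guarantee is stronger in other respects: it holds for every game with high probability, and the opponent's actions need not be observed. Optimistic self-play attains the leading term $\tO(\sqrt{H^3SABK})$ \cite{liu21}, but it requires a coordinator that controls both players.

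We use several known tools. The comparison of trajectory laws in Hellinger distance follows \cite{foster21,jayram,foster24}, and the total variance argument follows \cite{azar}. We compare each sample with the empirical kernel along its own value function, as in \cite{goo}. Lemma~\ref{lem:info} is a form of the information ratio argument \cite{russo}. Quantized learning targets were used in \cite{dong} and chained in \cite{gouverneur}, in both cases for bandits.

\emph{Notation:} We write $\Delta_X$ for the distributions on a finite set $X$, and $[H]=\{1,\dots,H\}$. The mean of a function $g$ under a distribution $p$ is $pg$. The squared Hellinger distance is $\Hel^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\tO$ hides logarithms.

\section{System Model}
We use the model of \cite{yueh}. The state space $\mathcal S$ and the action spaces $\mathcal A,\mathcal B$ have sizes $S,A,B$. These spaces, the horizon $H$ and the initial distribution $\rho$ are known. A game $M=(\theta,R)$ consists of a transition kernel $\theta(\cdot|s,a,b)$ and reward distributions $R(s,a,b)$ on $[-1,1]$, with means $\overline R^M(s,a,b)$.

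An episode starts at $s_1\sim\rho$. At step $h\in[H]$ the players choose $a_h$ and $b_h$ simultaneously, and player 2 pays $r_h\sim R(s_h,a_h,b_h)$ to player 1. If $h<H$, the next state is drawn from $\theta(\cdot|s_h,a_h,b_h)$. Both players see all states, actions and rewards. Policies are maps $\mu:\mathcal S\times[H]\to\Delta_{\mathcal A}$ and $\nu:\mathcal S\times[H]\to\Delta_{\mathcal B}$. Their expected total reward in $M$ is $J^M_{\mu,\nu}$.

\subsection{Dynamic game preliminaries}
The equilibrium value functions are defined by $V^M_{H+1}=0$ and
\[
Q^M_h(s,a,b)=\overline R^M(s,a,b)+\sum_{s'}\theta(s'|s,a,b)V^M_{h+1}(s'),\qquad
V^M_h(s)=\max_{p\in\Delta_{\mathcal A}}\min_{q\in\Delta_{\mathcal B}}\E_{a\sim p,b\sim q}Q^M_h(s,a,b).
\]
Let $DP(M)=(\mu^M,\nu^M)$ select a saddle point of each of these matrix games, by any fixed measurable rule. This pair is a Nash equilibrium with total reward $\rho V_1^M$.

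\begin{lemma}\label{lem:dp}
For all $h,s$ and all $p\in\Delta_{\mathcal A}$, $q\in\Delta_{\mathcal B}$,
\begin{equation}\label{eq:saddle}
\E_{a\sim p,\,b\sim\nu^M(s,h)}Q^M_h(s,a,b)\le V_h^M(s)\le \E_{a\sim\mu^M(s,h),\,b\sim q}Q^M_h(s,a,b).
\end{equation}
Moreover, $\|V^M_h-V^M_{h+1}\|_\infty\le1$.
\end{lemma}
\begin{proof}
The first claim is the saddle point property. The map from $V^M_{h+1}$ to $V^M_h$ is the same for every $h$ and is nonexpansive in $\|\cdot\|_\infty$. The second claim therefore follows from $\|V^M_H-V^M_{H+1}\|_\infty\le1$.
\end{proof}

\subsection{Learning Algorithms and Regret definition}
A learning algorithm chooses a policy at the start of each episode, using the observed history and private randomness. Let $\mu_k,\nu_k$ be the policies of episode $k$, and let $M^*$ be the true game. The regret of player 1 is
\[
\Reg(K)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=\rho V_1^{M^*}-J^{M^*}_{\mu_k,\nu_k}.
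\]
The regret of player 2 is $-\Reg(K)$.

\subsection{Bayesian Framework}
The true game is drawn from a known prior $f_1$ on a standard Borel family of games. The prior may correlate transitions and rewards in any way. Expectations are taken over $M^*$, the players' randomness and the play.

\section{Posterior sampling algorithm}
Let $f_k$ be the posterior of $M^*$ given the history before episode $k$. Algorithm~\ref{alg:ps} is the algorithm of \cite{yueh}. When both players run it, their draws are independent given the history.

\begin{algorithm}[H]
\caption{Posterior sampling for player $i\in\{1,2\}$}\label{alg:ps}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Draw $M^i_k\sim f_k$ and compute $DP(M_k^i)$.
\State Play the episode with $\mu_k=\mu^{M^1_k}$ if $i=1$, or with $\nu_k=\nu^{M^2_k}$ if $i=2$.
\State Condition $f_k$ on the episode to obtain $f_{k+1}$.
\EndFor
\end{algorithmic}
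\end{algorithm}

To state the results, set
\[
\iota=\log(3SABHK),\qquad \Lambda=H^5S^3A^2B^2\iota^4 .
\]

\begin{theorem}\label{thm:self}
Suppose that both players run Algorithm~\ref{alg:ps}. For every prior and every $K$,
\begin{align}
|\E[\Reg(K)]|&\le C\iota HS\sqrt{ABK},\label{eq:self1}\\
|\E[\Reg(K)]|&\le C\iota H\sqrt{SABK}+C\iota^2H\sqrt{SK}\,(SABH)^{1/4}+C\Lambda.\label{eq:self2}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:arb}
Suppose that player 1 runs Algorithm~\ref{alg:ps}. For every prior, every learning algorithm of player 2 and every $K$,
\begin{align}
\E[\Reg(K)]&\le C\iota HS\sqrt{ABK},\label{eq:arb1}\\
\E[\Reg(K)]&\le C\iota H\sqrt{SAK\min\{SH+B,\ SH^2\}}+C\Lambda.\label{eq:arb2}
\end{align}
In particular, if $B\le SH$, then $\E[\Reg(K)]\le C\iota HS\sqrt{A\min\{B,H\}K}+C\Lambda$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $A,B\ge2$, $4\log_2S\le H\le S/4$ and $K\ge H^2S^2A\min\{B,H\}$. There are a prior and a deterministic policy $\nu$ with the following property. If player 1 runs Algorithm~\ref{alg:ps}, with any selection rule $DP$, and player 2 uses $\nu$ in every episode, then
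\[
\E[\Reg(K)]\ge 2^{-12}HS\sqrt{A\min\{B,H\}K}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lower} concerns Algorithm~\ref{alg:ps}, not all learning algorithms. In its range, it matches the leading term of Theorem~\ref{thm:arb} up to a logarithm when $B\le SH$. For larger $B$, a further gap of order at most $\sqrt H$ remains. We do not claim that Theorem~\ref{thm:self} is tight, and we have not optimized $\Lambda$.
\end{remark}

\section{Analysis}\label{sec:analysis}
We treat Theorems~\ref{thm:self} and~\ref{thm:arb} together. In the setting of Theorem~\ref{thm:arb} there is no sample $M^2_k$, and everything that refers to it should be omitted.

We first make the outcome of a step finite. For the analysis only, draw a sign $\tilde r_h\in\{\pm1\}$ with conditional mean $r_h$. For $h<H$, let $x_h=(s_h,a_h,b_h)$ and $y_h=(\tilde r_h,s_{h+1})$. No transition is observed at step $H$, so we let $x_H$ be a separate copy of the triple $(s_H,a_H,b_H)$, and we let $y_H=(\tilde r_H,s^\circ)$ for a fixed state $s^\circ$. There are then $2SAB$ indices $x$, of which $SAB$ are available at each step. Outcomes lie in $\mathcal Y=\{\pm1\}\times\mathcal S$.

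A game $M$ determines the law $P^M_x\in\Delta_{\mathcal Y}$ of the outcome at $x$. Put $u^M_h(\tilde r,s')=\tilde r+V^M_{h+1}(s')$. Then $|u_h^M|\le H$ and $P^M_xu^M_h=Q_h^M(s,a,b)$ for the index $x$ of $(s,a,b)$ at step $h$. The superscripts $*,1,2$ stand for $M^*,M^1_k,M^2_k$.

Let $\F_k$ be generated by all observations, auxiliary signs and random draws of the players before episode $k$. In the setting of Theorem~\ref{thm:arb}, it also includes $\nu_k$. Write $\E_k=\E[\,\cdot\,|\F_k]$.

\begin{lemma}[Posterior sampling \cite{osband13,yueh}]\label{lem:ps}
Given $\F_k$, the games $M^*,M^1_k,M^2_k$ are independent with law $f_k$.
\end{lemma}
\begin{proof}
The signs and the players' draws are generated from the history without further reference to $M^*$, so they leave the posterior unchanged. The new samples use fresh randomness.
\end{proof}

We usually suppress the index $k$ in what follows. Let $n_x$ be one plus the number of visits to $x$ before episode $k$. Let $\hat P_x$ be the empirical law of the outcomes at these visits, taken to be uniform if there were none. Define
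\[
\bar P_x=\E_kP^*_x,\qquad \sigma_x(g)=\sqrt{\Var_{\bar P_x}(g)},\qquad \varepsilon_x=\min\{1,S\iota/n_x\},\qquad \delta=(SABHK)^{-2}.
\]

We use three standard inequalities. If $|g|\le c$, then
\begin{align}
\|p-q\|_1&\le2\Hel(p,q),\label{eq:h1}\\
|(p-q)g|&\le2\Hel(p,q)\sqrt{p(g^2)}+c\,\Hel^2(p,q),\label{eq:h2}\\
qg&\le2pg+2c\,\Hel^2(p,q)\qquad\text{if also }g\ge0.\label{eq:h3}
\end{align}
They follow from Cauchy--Schwarz and $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Applying \eqref{eq:h3} to $(g-pg)^2$ gives
\begin{equation}\label{eq:h4}
\Var_q(g)\le2\Var_p(g)+8c^2\Hel^2(p,q).
\end{equation}

\begin{lemma}\label{lem:conc}
Fix an episode $k$.
\begin{enumerate}
\item[(a)] There is an event $\mathcal G_k$ of probability at least $1-\delta$, determined by $\F_k,M^*,M_k^1,M_k^2$, on which the following holds for all $x$. Any two of $P^*_x,P^1_x,P^2_x,\hat P_x,\bar P_x$ have squared Hellinger distance at most $C\varepsilon_x$.
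\item[(b)] Fix $i\in\{1,2\}$ and a measurable map from games $M$ to functions $g^M_1,\dots,g^M_H:\mathcal Y\to[-10H,10H]$. With probability at least $1-2\delta$, for all $h$ and $x$,
\[
|(P^i_x-\hat P_x)g^i_h|\le C\sigma_x(g^i_h)\sqrt{\iota/n_x}+CH\varepsilon_x .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

Set $\varepsilon^+_x=\varepsilon_x+\one_{\mathcal G_k^c}$. With $\varepsilon_x^+$ in place of $\varepsilon_x$, the bound in (a) always holds.

Let $\Q^*,\Q^1,\Q^2,\bar\Q$ be the laws of the trajectory $(x_1,y_1,\dots,x_H,y_H)$ when $(\mu_k,\nu_k)$ is played with the kernels $P^*,P^1,P^2,\bar P$. Let $J^*,J^1,J^2,\bar J$ be the corresponding means of $\sum_h\tilde r_h$. Given $\F_k$ and the three games, the actual trajectory has law $\Q^*$. Define
\[
d^*_h(x)=\Q^*(x_h=x),\qquad \bar d_h(x)=\bar\Q(x_h=x),\qquad
e_k=\Q^*\min\Big\{1,\sum_h\varepsilon^+_{x_h}\Big\},\qquad \Xi=S^2AB\iota^2 .
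\]

\begin{lemma}\label{lem:traj}
We have $\sum_k\E e_k\le C\Xi$. For any $\Q,\Q'\in\{\Q^*,\Q^1,\Q^2,\bar\Q\}$,
\begin{equation}\label{eq:traj}
\Hel^2(\Q,\Q')\le Ce_k,\qquad \Q\sum_h\varepsilon^+_{x_h}\le CHe_k .
\end{equation}
Furthermore,
\begin{equation}\label{eq:second}
\sum_{h,x}|d^*_h(x)-\bar d_h(x)|\,\|P^*_x-\bar P_x\|_1\le CHe_k .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:traj}.
\end{proof}

This lemma already gives the first bound of each theorem. By Lemma~\ref{lem:ps}, $\E\Delta_k=\E[\rho V^i_1-J^*]$ for $i=1,2$. By \eqref{eq:saddle}, $\rho V^1_1\le J^1$ and $\rho V_1^2\ge J^2$. Thus, as in \cite{yueh},
\[
\E[J^2-J^*]\le\E\Delta_k\le\E[J^1-J^*].
\]
Now $|J^i-J^*|\le H\|\Q^i-\Q^*\|_1\le CH\sqrt{e_k}$, and $\sum_k\E\sqrt{e_k}\le C\sqrt{K\Xi}$. This proves \eqref{eq:self1} and \eqref{eq:arb1}.

For \eqref{eq:self2} and \eqref{eq:arb2} we may assume $K\ge H\Xi$, since otherwise $|\Reg(K)|\le2HK\le2\Lambda$. From here on, \emph{a sum without indices runs over $k\in[K]$, $h\in[H]$ and the $SAB$ indices $x$ available at step $h$.} Define
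\[
\varsigma_h(x)=\max\{1,\sigma_x(u^1_h),\sigma_x(u^2_h)\}\in[1,H],\qquad
\beta_h(x)=\varsigma_h(x)\sqrt{\iota/n_x}+\iota H\varepsilon_x,\qquad
\Upsilon=\iota H\sqrt{SABK}+\Lambda .
\]

\begin{lemma}\label{lem:var}
We have $\E\sum\bar d_h(x)\varsigma_h(x)^2\le CH^2K$ and $\E\sum\bar d_h(x)\beta_h(x)\le C\Upsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

Next we remove the true game from the regret. Let
\[
T^i=\E\sum\bar d_h(x)(P^i_x-\bar P_x)u^i_h,\qquad \hat T^i=\E\sum\bar d_h(x)(\hat P_x-\bar P_x)u^i_h .
\]

\begin{lemma}\label{lem:reduce}
We have $T^2-C\Lambda\le\E[\Reg(K)]\le T^1+C\Lambda$, and $|T^i-\hat T^i|\le C\Upsilon$ for $i=1,2$.
\end{lemma}
\begin{proof}
Write $\E\Delta_k=\E[\rho V^i_1-\bar J]+\E[\bar J-J^*]$. Telescoping under $\bar\Q$ gives
\[
\rho V^i_1-\bar J=\sum_{h,x}\bar d_h(x)\big(V^i_h(s)-\bar P_xu^i_h\big),
\]
where $s$ is the state of $x$. By \eqref{eq:saddle}, replacing $V^i_h(s)$ by $P^i_xu^i_h$ cannot decrease this sum for $i=1$, and cannot increase it for $i=2$.

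Let $\bar u_h(\tilde r,s')$ be $\tilde r$ plus the value of $(\mu_k,\nu_k)$ under $\bar P$ from state $s'$ at step $h+1$. Telescoping under $\Q^*$ gives
\[
\bar J-J^*=\sum_{h,x}d^*_h(x)(\bar P_x-P^*_x)\bar u_h .
\]
By \eqref{eq:second}, replacing $d^*$ by $\bar d$ changes this by at most $CH^2e_k$. The resulting sum has mean zero, because $\bar d$ and $\bar u$ are independent of $M^*$ given $\F_k$. Since $H^2\Xi\le\Lambda$, the first claim follows.

For the second claim, apply Lemma~\ref{lem:conc}(b) with $g=u$, and then Lemma~\ref{lem:var}. The failure events contribute at most $CH^2K\delta\le C$.
\end{proof}

The following lemma bounds a weighted error by the description length of the part of the game that determines the weights and test functions. Put $m_h(x)=\E_k\bar d_h(x)$.

\begin{lemma}\label{lem:info}
Let $Z\in\mathcal Z$ be obtained from $M^*$ by a fixed rule, which may use independent unobserved randomness. Suppose that $\ell=\log|\mathcal Z|\le CSH\iota$. For $z\in\mathcal Z$, fix functions $g^z_h:\mathcal Y\to[-10H,10H]$. In each episode, let $q^z_h(x)$ and $\kappa_h(x)$ be $\F_k$-measurable numbers such that
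\[
0\le q^z_h(x)\le\kappa_h(x)\le1,\qquad \E_kq^Z_h(x)\le m_h(x),\qquad \sigma_x(g^z_h)\le\alpha\ \text{ whenever } q^z_h(x)>0,
\]
where $\alpha$ is a constant. With $\Gamma=\E\sum\kappa_h(x)$,
\[
\Big|\E\sum q^Z_h(x)(P^*_x-\bar P_x)g^Z_h\Big|\le C\big(\alpha\sqrt\ell+\iota\sqrt{SH}\big)\sqrt\Gamma+C\Lambda/\iota^2 .
\]
The same bound holds if, in each episode, $P^*$ is replaced by $P^i$ and $Z$ is obtained from $M_k^i$ by the same rule.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:info}.
\end{proof}

We apply Lemma~\ref{lem:info} to approximations of the value function at all scales. For $0\le j\le\lceil\log_2H\rceil$, let
\[
\bar d^{\,j}_h(x)=\bar d_h(x)\,\one\{2^{j-1}<\varsigma_h(x)\le2^j\}.
\]
There are at most $C\iota$ values of $j$, and $\bar d=\sum_j\bar d^{\,j}$.

\begin{lemma}\label{lem:chain}
Fix $i$ and $j$. In each episode, let $w_h(x)$ be determined by $\F_k$ and the samples, and let $\kappa_h(x)\le1$ be $\F_k$-measurable. Suppose that
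\[
0\le w_h(x)\le\bar d^{\,j}_h(x),\qquad \E_k[w_h(x)\mid M_k^i]\le\kappa_h(x).
\]
With $\Gamma=\E\sum\kappa_h(x)$,
\[
\Big|\E\sum w_h(x)(\hat P_x-\bar P_x)u^i_h\Big|\le C\iota\sqrt{2^jSH\,\Gamma}+C\,\E\sum w_h(x)\beta_h(x)+C\Lambda/\iota .
\]
\end{lemma}
\begin{proof}
Let $V$ be the equilibrium value function of a game. For $l\ge0$, take the time grid $H+1,\ H+1-2^l,\ H+1-2\cdot2^l,\dots$, and let $h'$ be the smallest grid point with $h'\ge h$. Define
\[
V^{(l)}_h(s)=2^l\lfloor2^{-l}V_{h'}(s)\rfloor\quad(l\ge0),\qquad V^{(-1)}_h(s)=\lfloor HKV_h(s)\rfloor/(HK).
\]
By Lemma~\ref{lem:dp}, $\|V^{(l)}-V\|_\infty\le2^{l+1}$. For $l\ge 0$, the same lemma shows that the integers $\lfloor2^{-l}V_{h'}(s)\rfloor$ at adjacent grid points differ by at most one. They vanish at $H+1$. As the game varies, $V^{(l)}$ therefore takes at most $3^{SH2^{-l}}$ values. The function $V^{(-1)}$ takes at most $(2H^2K+1)^{SH}$ values.

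Let $u^{(l)}_h(\tilde r,s')=\tilde r+V^{(l)}_{h+1}(s')$, computed from $M^i_k$. Replacing $u^i$ by $u^{(-1)}$ changes the sum in the lemma by at most $2$. We split
\[
u^{(-1)}=u^{(j)}+\sum_{l=0}^j\big(u^{(l-1)}-u^{(l)}\big).
\]
Let $g$ be one of these $j+2$ terms and let $l$ be its index, with $l=j$ for the first term. Then $|g|\le10H$. The function $g=g^Z$ is determined by $Z=(V^{(l)},V^{(l-1)})$, for which $\ell\le CSH\iota2^{-l}$. Also,
\begin{equation}\label{eq:quiet}
\sigma_x(g_h)\le3\cdot2^l\quad\text{whenever }w_h(x)>0 .
\end{equation}
For a difference this follows from $\|g\|_\infty\le3\cdot2^l$. For the first term it follows from $\sigma_x(u^i_h)\le2^j$ and $\|u^{(j)}-u^i\|_\infty\le2^{j+1}$.

Set $q^z_h(x)=\E_k[w_h(x)\mid Z=z]$, with $q^z=0$ if $z$ has conditional probability zero. Since $(\hat P_x-\bar P_x)g_h$ is determined by $\F_k$ and $Z$,
\[
\E\sum w_h(x)(\hat P_x-\bar P_x)g_h=\E\sum q^Z_h(x)(P^i_x-\bar P_x)g_h+\E\sum q^Z_h(x)(\hat P_x-P^i_x)g_h .
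\]
The hypotheses on $w$ and \eqref{eq:quiet} allow us to use Lemma~\ref{lem:info} with $\alpha=3\cdot2^l$. It bounds the absolute value of the first term by $C\iota\sqrt{2^lSH\Gamma}+C\Lambda/\iota^2$. By Lemma~\ref{lem:conc}(b), the absolute value of the second is at most
\[
C\,\E\sum q^Z_h(x)\big(2^l\sqrt{\iota/n_x}+H\varepsilon_x\big)+CH^2SABK\delta .
\]
The factor in parentheses is $\F_k$-measurable, so $q^Z$ may be replaced by $w$. The last term is at most $C$. We now add the $j+2\le C\iota$ bounds. The sums over $l$ are geometric, and $2^j<2\varsigma_h(x)$ whenever $w_h(x)>0$. This gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:self}}
We first show that the two sampled value functions are interchangeable along the play. This replaces the comparison of sampled and true values in \cite{goo}.

\begin{lemma}\label{lem:agree}
If both players run Algorithm~\ref{alg:ps}, then $\E\sum\bar d_h(x)\,|(\hat P_x-\bar P_x)(u^2_h-u^1_h)|\le C\Upsilon$.
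\end{lemma}
\begin{proof}
Let $W_h=V^2_h-V^1_h$, so that $(u^2_h-u^1_h)(\tilde r,s')=W_{h+1}(s')$. Draw $a\sim\mu_k(s,h)$ and $b\sim\nu_k(s,h)$, and let $x$ be the resulting index. By \eqref{eq:saddle}, \eqref{eq:h1} and Lemma~\ref{lem:conc}(a), there is an absolute constant $C_0$ such that
\[
W_h(s)\ge\E_{a,b}\big[P^2_xu^2_h-P^1_xu^1_h\big]\ge\E_{a,b}\Big[\bar P_xW_{h+1}-C_0H\sqrt{\varepsilon^+_x}\Big].
\]
Let $U_h(s)\ge0$ be the mean of $C_0H\sum_{t\ge h}\sqrt{\varepsilon^+_{x_t}}$ when $(\mu_k,\nu_k)$ is played under $\bar P$ from state $s$ at step $h$. Under $\bar\Q$, the process $(W_h+U_h)(s_h)$ is a supermartingale that ends at zero. It is therefore nonnegative, and
\[
\bar\Q|W_h(s_h)|\le\bar\Q(W_h+U_h)(s_h)+\bar\Q U_h(s_h)\le\rho W_1+2\rho U_1 .
\]
Lemma~\ref{lem:ps} gives $\E[\rho W_1]=0$. Cauchy--Schwarz and \eqref{eq:traj} give $\rho U_1\le CH^2\sqrt{e_k}$. Since $|W_h|\le2H$,
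\[
\E\sum\bar d_h(x)\,\bar P_x(W_{h+1}^2)\le CH^4\sqrt{K\Xi}.
\]
We also have $\E\sum\bar d_h(x)\varepsilon^+_x\le CH\Xi$ by Lemma~\ref{lem:traj}. By \eqref{eq:h2} and Cauchy--Schwarz, the quantity in the lemma is at most
\[
CH^{5/2}\Xi^{3/4}K^{1/4}+CH^2\Xi\le C\big(H\sqrt K+H^4\Xi^{3/2}\big)\le C\Upsilon .\qedhere
\]
\end{proof}

Fix $j$ and $(k,h,x)$, and set $\kappa_h(x)=(\E_k\bar d^{\,j}_h(x))^{1/2}\le1$. Consider the event
\[
\mathcal E=\big\{\E_k[\bar d^{\,j}_h(x)\mid M^1_k]>\kappa_h(x)\big\}.
\]
By Markov's inequality, its probability given $\F_k$ is at most $\kappa_h(x)$. Split $\bar d^{\,j}_h(x)$ into
\[
w^1_h(x)=\bar d^{\,j}_h(x)\one_{\mathcal E^c},\qquad w^2_h(x)=\bar d^{\,j}_h(x)\one_{\mathcal E}.
\]
By definition, $\E_k[w^1_h(x)\mid M^1_k]\le\kappa_h(x)$. Given $\F_k$, the event $\mathcal E$ is independent of $M_k^2$, so $\E_k[w^2_h(x)\mid M^2_k]\le\kappa_h(x)$ as well. Lemma~\ref{lem:chain} thus applies to $w^1$ with $i=1$ and to $w^2$ with $i=2$. By Cauchy--Schwarz and Lemma~\ref{lem:var},
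\[
\Gamma\le\Big(SABHK\cdot\E\sum\bar d^{\,j}_h(x)\Big)^{1/2}\le C2^{-j}HK\sqrt{SABH}.
\]
Hence $\sqrt{2^jSH\Gamma}\le CH\sqrt{SK}(SABH)^{1/4}$ for every $j$.

In either $\hat T^1$ or $\hat T^2$, split $\bar d$ into these weights. Use the function $u^1$ in the terms with weight $w^1$, and $u^2$ in the terms with weight $w^2$. By Lemma~\ref{lem:agree}, this changes the total by at most $C\Upsilon$. Summing the bounds of Lemma~\ref{lem:chain} and using Lemma~\ref{lem:var}, we get
\[
|\hat T^i|\le C\iota^2H\sqrt{SK}(SABH)^{1/4}+C\Upsilon,\qquad i=1,2 .
\]
Lemma~\ref{lem:reduce} now yields \eqref{eq:self2}. \qed

\subsection{Arbitrary Opponent/Proof of Theorem~\ref{thm:arb}}
For the index $x$ of $(s,a,b)$, let $\kappa_h(x)$ be the probability that $\nu_k(s,h)$ assigns to $b$. This number is $\F_k$-measurable and at least $\bar d_h(x)$. It sums to one over $b$, so $\Gamma=SAHK$. Apply Lemma~\ref{lem:chain} with $i=1$ and $w=\bar d^{\,j}$, and sum over $j$. Since $\sum_j2^{j/2}\le C\sqrt H$,
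\[
\hat T^1\le C\iota H^{3/2}S\sqrt{AK}+C\Upsilon .
\]
With Lemma~\ref{lem:reduce}, this gives the bound with $SH+B$ in \eqref{eq:arb2}.

For the bound with $SH^2$, we include the policy in $Z$. Given a game $M$, draw a deterministic policy $\pi$ by sampling $\pi(s,h)\sim\mu^M(s,h)$ independently for all $(s,h)$. Let $Z=(\pi,V^{(-1)})$, so that $\ell\le CSH\iota$, and let $g^Z=u^{(-1)}$. Let $q^Z_h(x)$ be the probability of $x_h=x$ when $(\pi,\nu_k)$ is played under $\bar P$. Then $q^Z\le\kappa$.

A trajectory meets each pair $(s,h)$ at most once. For $M=M^1_k$, averaging $q^Z_h(x)$ over $\pi$ therefore gives $\bar d_h(x)$. It follows that $\E_kq^Z_h(x)=m_h(x)$ and
\[
T^1\le2+\E\sum q^Z_h(x)(P^1_x-\bar P_x)g^Z_h .
\]
Lemma~\ref{lem:info} with $\alpha=2H$ gives $T^1\le C\iota H^2S\sqrt{AK}+C\Lambda$. Together with Lemma~\ref{lem:reduce}, this completes the proof of \eqref{eq:arb2}. The last claim of the theorem follows from \eqref{eq:arb1} if $B\le H$, and from \eqref{eq:arb2} if $H\le B\le SH$. \qed

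\section{Lower Bound/Proof of Theorem~\ref{thm:lower}}
In the game below, player 1 chooses among order $SA\min\{B,H\}$ arms, each with order $S$ hidden bits. The bits of the best arm also determine where player 2 is able to punish player 1. Player 2 never punishes, so this information stays hidden. Posterior sampling then has to estimate the bits of every arm from its transitions.

\emph{Game Settings:}
Let $N=2^D$ be the largest power of two with $N\le S/12$, and set
\[
L=\min\{B,\lfloor H/4\rfloor\},\qquad G=\lfloor H/2\rfloor,\qquad \epsilon=\frac N2\sqrt{\frac{AL}K},\qquad\gamma=\frac1{4K}.
\]
The assumption on $K$ gives $\epsilon\le1/(24H)$. An \emph{arm} is a triple $x=(s,a,l)\in[N]\times[A]\times[L]$. Under the prior, an arm $x^*$ and signs $z_{x,v}\in\{\pm1\}$, one for each arm $x$ and each $v\in[N]$, are uniform and independent. The states are listed below. Rewards are zero unless stated otherwise.
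\begin{enumerate}
\item The state $\mathsf{end}$ is absorbing.
\item Play starts at $\mathsf{wait}_1$. At $\mathsf{wait}_l$ with $l<L$, the action $a=1$ leads to the root of a tree, and the other actions lead to $\mathsf{wait}_{l+1}$. At $\mathsf{wait}_L$, all actions lead to the root.
\item The tree is a complete binary tree whose leaves are labeled by $[N]$. At an internal node, $a=1$ leads to the left child and the other actions lead to the right child. Entering from $\mathsf{wait}_l$ reaches a leaf at step $h_l=l+D+1$.
\item At leaf $s$ under actions $(a,b)$, let $l=\min\{b,L\}$ and $x=(s,a,l)$. The reward is $\pm1$ with mean $\gamma\one\{x=x^*\}$. Independently, the next state is $\mathsf{clock}_{H-h_l}$ with probability $1/2$. It is $\mathsf{offer}_{v,\eta}$ with probability $(1+\epsilon\eta z_{x,v})/(4N)$, for each $v\in[N]$ and $\eta\in\{\pm1\}$.
\item The states $\mathsf{clock}_H,\dots,\mathsf{clock}_0,\mathsf{end}$ form a deterministic chain. The reward is $-1$ at $\mathsf{clock}_1$ and $+1$ at $\mathsf{clock}_0$. Starting at $\mathsf{clock}_n$ with $n\ge1$ therefore yields $-1$ if exactly $n$ steps remain, and $0$ otherwise.
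\item At $\mathsf{offer}_{v,\eta}$, the action $a=1$ (accept) leads to $\mathsf{guard}_{v,\eta}$. The other actions lead to $\mathsf{end}$.
\item At $\mathsf{guard}_{v,\eta}$, if $b=1$ or $\eta=z_{x^*,v}$, play enters a chain of $G$ states that pay $1$ each and then lead to $\mathsf{end}$. Otherwise the reward is $-1$ and play moves to $\mathsf{end}$.
\end{enumerate}
This uses $6N+L+G+H+1\le S/2+2H\le S$ states. Any remaining states are made absorbing. Since $D+3\le\log_2S\le H/4$, we have $h_L+2+G\le H$, so the chain in item 7 is always completed.

\emph{Equilibrium policies:}
At a step at which it can be reached, $\mathsf{guard}_{v,\eta}$ has value $G$ if $\eta=z_{x^*,v}$, and $-1$ otherwise. An equilibrium policy from the dynamic program thus accepts exactly the offers with $\eta=z_{x^*,v}$. At leaf $s$ and step $h_l$, with $x=(s,a,\min\{b,L\})$, this gives
\[
Q^*_{h_l}(s,a,b)=\gamma\one\{x=x^*\}+\frac G4\Big(1+\frac\epsilon N\sum_{v}z_{x,v}z_{x^*,v}\Big)-\frac12\one\{\min\{b,L\}=l\}.
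\]
Because $\gamma+G\epsilon/2<1/2$, column $b=l$ is minimal in every row. The maximin strategies are therefore supported on the rows that maximize this column. Among all choices of $(s,a,l)$, the arm $x^*$ is the unique maximizer. Whatever the selection rule, player 1's equilibrium policy chooses the waiting time, leaf and action of $x^*$. The value of the game is $\gamma+G(1+\epsilon)/4-1/2$.

\emph{Agent settings:}
Player 2's policy $\nu$ plays $b=l$ at a leaf at step $h_l$, and $b=1$ everywhere else. Let $(x',z')$ be player 1's sample in episode $k$. Player 1 then plays arm $x'$ and accepts the offers with $\eta=z'_{x',v}$. Every accepted offer pays $G$, so
\begin{equation}\label{eq:gap}
\Delta_k\ge\frac{G\epsilon}4\Big(1-\frac1N\sum_vz_{x',v}z'_{x',v}\Big).
\end{equation}

\emph{Regret calculation:}
Under $\nu$, only the rewards and transitions at the leaves depend on the unknown parameters. The posterior is therefore a product. Its factor for $x^*$ depends only on the past arms and leaf rewards. Its factor for $z_{x,v}$ depends only on the signs $\eta$ seen in transitions from arm $x$ to $\mathsf{offer}_{v,\pm1}$. In particular, the sequence of sampled arms is independent of $z$ and of the randomness that drives the transitions.

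The posterior probability that a given arm equals $x^*$ never exceeds
\[
\frac1{NAL}\Big(\frac{1+\gamma}{1-\gamma}\Big)^K\le\frac2{NAL}.
\]
Hence the expected number of earlier plays of the current arm $x'$ is at most $2K/(NAL)$. Fix $v$, and let $n$ count those earlier plays that led to $\mathsf{offer}_{v,\pm1}$. Each play does so with probability $1/(2N)$, regardless of $z$. Thus $\E n\le K/(N^2AL)$.

Let $\bar z$ be the posterior mean of $z_{x',v}$. Given the history and $x'$, the signs $z_{x',v}$ and $z'_{x',v}$ are independent with mean $\bar z$. So $\E[z_{x',v}z'_{x',v}]=\E\bar z^2$.

Now condition on the sequence of arms and on $n$. The sign $z_{x',v}$ is uniform, and given this sign the $n$ observed signs are independent with mean $\epsilon z_{x',v}$. The law of each has Kullback--Leibler divergence at most $\epsilon^2$ from the uniform law. Their mutual information with $z_{x',v}$ is therefore at most $n\epsilon^2$. Pinsker's inequality gives
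\[
\E\bar z^2\le2\epsilon^2\E n\le\tfrac12 .
\]
Substituting into \eqref{eq:gap} and summing over episodes,
\[
\E[\Reg(K)]\ge\frac{KG\epsilon}8=\frac{GN\sqrt{ALK}}{16}.
\]
The theorem follows from $G\ge H/3$, $N\ge S/24$ and $L\ge\min\{B,H\}/8$. \qed

\section{Conclusions}
We improved both regret bounds of \cite{yueh} for posterior sampling in episodic zero-sum Markov games. Against an arbitrary learning opponent, the leading term is $HS\sqrt{A\min\{B,H\}K}$ up to logarithms when $B\le SH$, and a fixed opponent policy can force this rate. In self-play, the exponent of $S$ is at most $3/4$. It remains open whether self-play attains the single-agent exponent $1/2$, and what the exact rate is when $B>SH$.

\appendices

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
Given $M^*$, the outcomes at successive visits to $x$ can be realized as an initial segment of an i.i.d.\ sequence with law $P^*_x$. It therefore suffices to take union bounds over sample sizes $n\le HK$.

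(a) The empirical law $\hat p$ of $n$ independent draws from $p\in\Delta_{\mathcal Y}$ satisfies
\[
\mathbb P\big(\mathrm{KL}(\hat p\|p)>t\big)\le(n+1)^{|\mathcal Y|}e^{-nt}
\]
\cite[Theorem 11.2.1]{cover}. Since $\Hel^2\le\mathrm{KL}$ and $|\mathcal Y|=2S$, with probability at least $1-\delta^2/16$ we have
\begin{equation}\label{eq:types}
\Hel^2(P^*_x,\hat P_x)\le C\varepsilon_x\quad\text{for all }x.
\end{equation}
The inequality is trivial when $\varepsilon_x=1$, which covers the unvisited indices. By Lemma~\ref{lem:ps}, the same statement holds for $P^1$ and for $P^2$.

By Markov's inequality, outside an event of probability $\delta/4$, the probability given $\F_k$ that \eqref{eq:types} fails is at most $\delta/4$. In that case, convexity of $\Hel^2$ and $\delta\le1/n_x\le\varepsilon_x$ give
\[
\Hel^2(\bar P_x,\hat P_x)\le\E_k\Hel^2(P^*_x,\hat P_x)\le C\varepsilon_x+\delta/2\le C\varepsilon_x .
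\]
Let $\mathcal G_k$ be the intersection of these four events. The triangle inequality for $\Hel$ proves (a).

(b) Given $M^*$, the functions $g^*_h$ are fixed. By Bernstein's inequality and a union bound over $h,x,n$, with probability at least $1-\delta$,
\[
|(P^*_x-\hat P_x)g^*_h|\le C\sqrt{\Var_{P^*_x}(g^*_h)\,\iota/n_x}+CH\iota/n_x\quad\text{for all }h,x .
\]
This event is determined by $(\F_k,M^*)$, so Lemma~\ref{lem:ps} transfers it to $M^i_k$. On $\mathcal G_k$, \eqref{eq:h4} gives $\Var_{P^i_x}(g^i_h)\le2\sigma_x(g^i_h)^2+CH^2\varepsilon_x$. If $\varepsilon_x<1$, then $\iota/n_x\le\varepsilon_x$ and the claim follows. If $\varepsilon_x=1$, the claim is trivial. \qed

\section{Proof of Lemma~\ref{lem:traj}}\label{app:traj}
Define two functions of the trajectory,
\[
D_k=\min\Big\{1,\sum_h\varepsilon^+_{x_h}\Big\},\qquad v_k=\min\Big\{1,\sum_h\frac1{n_{x_h}}\Big\}.
\]
If episode $k$ visits $x$ exactly $c_x$ times, then
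\[
v_k\le2\log\Big(1+\sum_x\frac{c_x}{n_x}\Big)\le2\sum_x\log\frac{n_x+c_x}{n_x}.
\]
Along the actual play, the right side telescopes over $k$. Hence
\begin{equation}\label{eq:count}
\sum_kv_k\le4SAB\log(1+HK)\le4SAB\iota .
\end{equation}
Since $D_k\le\one_{\mathcal G^c_k}+S\iota v_k$, we obtain $\sum_k\E e_k\le K\delta+4\Xi\le C\Xi$.

We use the chain rule of \cite{jayram} in the form of \cite[Lemma D.2]{foster24}. For two laws $\Q,\Q'$ of a sequence $X_1,\dots,X_n$, specified by conditional kernels $\Q_t,\Q'_t$, it states that
\[
\Hel^2(\Q,\Q')\le7\,\Q\sum_{t=1}^n\Hel^2\big(\Q_t(\cdot|X_{1:t-1}),\Q'_t(\cdot|X_{1:t-1})\big).
\]
Let $P\in\{P^1,P^2,\bar P\}$ have trajectory law $\Q$. Let $\widetilde\Q$ use the same policies, but draw $y_h$ from $P_{x_h}$ if $\sum_{t\le h}\varepsilon^+_{x_t}\le1$, and from $P^*_{x_h}$ otherwise. The chain rule and Lemma~\ref{lem:conc}(a) give $\Hel^2(\Q^*,\widetilde\Q)\le Ce_k$.

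The laws $\widetilde\Q$ and $\Q$ give equal mass to each trajectory outside $\mathcal E=\{\sum_h\varepsilon^+_{x_h}>1\}$. By \eqref{eq:h3},
\[
\Hel^2(\widetilde\Q,\Q)\le2\widetilde\Q(\mathcal E)\le4\Q^*(\mathcal E)+Ce_k\le Ce_k .
\]
The triangle inequality gives the first part of \eqref{eq:traj}. The second part follows from $\sum_h\varepsilon^+_{x_h}\le2HD_k$ and \eqref{eq:h3} applied to $D_k$.

Finally, the left side of \eqref{eq:second} equals $(\Q^*-\bar\Q)F$, where
\[
F=\sum_h\operatorname{sign}\big(d^*_h(x_h)-\bar d_h(x_h)\big)\,\|P^*_{x_h}-\bar P_{x_h}\|_1 .
\]
By \eqref{eq:h1}, $|F|\le C\sum_h\sqrt{\varepsilon^+_{x_h}}\le CH\sqrt{D_k}$. Thus $|F|\le CH$ and $\Q^*F^2\le CH^2e_k$. Inequality \eqref{eq:h2} now gives $(\Q^*-\bar\Q)F\le CHe_k$. \qed

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
By \eqref{eq:saddle}, the process $Y_h=H+\sum_{t<h}\tilde r_t+V^1_h(s_h)$ is a submartingale under $\Q^1$, with values in $[0,2H]$. Given the trajectory up to $s_h$, the variance of $Y_{h+1}$ is therefore at most the mean of $Y_{h+1}^2-Y_h^2$. Conditioning further on the actions cannot increase the average variance. Summing over $h$ gives
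\[
\Q^i\sum_h\Var_{P^i_{x_h}}(u^i_h)\le4H^2
\]
for $i=1$. For $i=2$, apply the same argument under $\Q^2$ to $H-\sum_{t<h}\tilde r_t-V^2_h(s_h)$.

The sum of variances is at most $H^3$ on every trajectory. We change the trajectory law by \eqref{eq:h3} and the one-step law by \eqref{eq:h4}. With \eqref{eq:traj}, this gives
\begin{equation}\label{eq:totalvar}
\Q\sum_h\varsigma_h(x_h)^2\le CH^2+CH^3e_k,\qquad\Q\in\{\Q^*,\bar\Q\}.
\end{equation}
Since $K\ge H\Xi$, the expected sum of the right side over $k$ is at most $CH^2K$. This proves the first claim.

Next let $F_k=\sum_h\varsigma_h(x_h)/\sqrt{n_{x_h}}\le H^2$. By \eqref{eq:h3}, $\bar\Q F_k\le2\Q^*F_k+CH^2e_k$. Considering the cases $v_k<1$ and $v_k=1$ separately,
\[
F_k\le\Big(v_k\sum_h\varsigma_h(x_h)^2\Big)^{1/2}+H^2v_k .
\]
Cauchy--Schwarz, \eqref{eq:count} and \eqref{eq:totalvar} then give
\[
\sum_k\E\,\bar\Q F_k\le CH\sqrt{SABK\iota}+CH^2\Xi .
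\]
Multiply by $\sqrt\iota$ and add $\iota H\,\E\sum\bar d_h(x)\varepsilon_x\le C\iota H^2\Xi$. Since $\iota H^2\Xi\le\Lambda$, the second claim follows. \qed

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
The last sentence of the lemma follows from Lemma~\ref{lem:ps}, applied in each episode. Since $g$ may be replaced by $-g$, it suffices to bound the sum from above. Let $\omega=1/(SABH^2)$. In episode $k$, call $(h,x)$ \emph{rare} if $m_h(x)\le\omega\kappa_h(x)$, and \emph{frequent} otherwise. This classification is $\F_k$-measurable.

\emph{Rare pairs:}
On $\mathcal G_k$ we have $|(P^*_x-\bar P_x)g^Z_h|\le CH\sqrt{\varepsilon_x}$. The events $\mathcal G_k^c$ contribute at most $CH^2SABK\delta\le C$. By Lemma~\ref{lem:traj}, $\E\sum m_h(x)\varepsilon_x\le CH\Xi$. The rare pairs therefore contribute at most
\[
C+CH\,\E\sum_{\text{rare}}m_h(x)\sqrt{\varepsilon_x}\le C+CH\sqrt{\omega\Gamma\cdot H\Xi}=C+C\iota\sqrt{SH\Gamma}.
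\]

\emph{Frequent pairs:}
Let $\Theta$ denote their contribution. For each $z\in\mathcal Z$, define
\[
\phi^z_{h,x}(y)=\frac{q^z_h(x)}{m_h(x)}\big(g^z_h(y)-\bar P_xg^z_h\big)\ \text{ for frequent }(h,x),\qquad
\Phi^z_k=\sum_h\phi^z_{h,x_h}(y_h),
\]
with $\phi^z_{h,x}=0$ for rare pairs. The functions $\phi^z$ are $\F_k$-measurable, and $\bar P_x\phi^z_{h,x}=0$. Put $\Omega=20H^2/\omega$. Then $|\phi^z|\le\Omega/H$ and $|\Phi^z_k|\le\Omega$.

Evaluated on the actual trajectory, $\Phi_k^z$ is $\F_{k+1}$-measurable. For each fixed $z$, set $a^z_k=\E_k\Phi^z_k$ and $b^z_k=\E_k(\Phi^z_k)^2$. Let $0<\lambda\le1/\Omega$. Since $e^t\le1+t+t^2$ for $|t|\le1$, successive conditioning gives
\[
\E\exp\sum_k\big(\lambda\Phi^z_k-\lambda a^z_k-\lambda^2b^z_k\big)\le1 .
\]
The exponential at $z=Z$ is at most its sum over all $z$. By Jensen's inequality,
\begin{equation}\label{eq:dv}
\sum_k\E\Phi^Z_k\le\frac\ell\lambda+\sum_k\E a^Z_k+\lambda\sum_k\E b^Z_k .
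\end{equation}
We estimate the three sums in turn.

Given $\F_k$, the three games and $Z$, the mean of $\Phi^Z_k$ is $\sum_{h,x}d^*_h(x)(P^*_x-\bar P_x)\phi^Z_{h,x}$. By \eqref{eq:second}, replacing $d^*$ by $\bar d$ changes it by at most $C\Omega e_k$. Given $\F_k$, the weight $\bar d_h(x)$ is independent of $(M^*,Z)$ and has mean $m_h(x)$, which cancels the denominator of $\phi$. Hence
\[
\sum_k\E\Phi^Z_k\ge\Theta-C\Omega\Xi .
\]

For a fixed $z$, the same replacement leaves a sum with conditional mean zero, because $\E_kP^*_x=\bar P_x$. Thus $a^z_k\le C\Omega\,\E_ke_k$ for every $z$, and $\sum_k\E a^Z_k\le C\Omega\Xi$.

Under $\bar\Q$, the terms of $\Phi^z_k$ are martingale differences. By \eqref{eq:h3} and \eqref{eq:traj},
\[
b^z_k\le2\sum_{h,x}m_h(x)\,\bar P_x\big((\phi^z_{h,x})^2\big)+C\Omega^2\E_ke_k
\le2\alpha^2\sum_{(h,x)\text{ frequent}}\frac{\kappa_h(x)q^z_h(x)}{m_h(x)}+C\Omega^2\E_ke_k .
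\]
Since $\E_kq^Z_h(x)\le m_h(x)$, it follows that $\sum_k\E b^Z_k\le2\alpha^2\Gamma+C\Omega^2\Xi$.

Substituting into \eqref{eq:dv} gives $\Theta\le\ell/\lambda+2\lambda\alpha^2\Gamma+C\Omega\Xi$. Taking the infimum over $0<\lambda\le1/\Omega$,
\[
\Theta\le C\alpha\sqrt{\ell\,\Gamma}+C\Omega(\ell+\Xi).
\]
Finally, $\Omega=20SABH^4$, so $\Omega(\ell+\Xi)\le CH^5S^3A^2B^2\iota^2=C\Lambda/\iota^2$. Adding the rare pairs proves the lemma. \qed

\end{document}
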